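# Partially covering can be much harder than covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the {0,1} version of a covering problem one must cover a specified subset of the elements. In the partial version one chooses the subset, subject to a budget on the elements left out. For edge dominating set and many other problems the two versions have nearly the same approximation guarantees. We show that, for a fixed choice of costs, they can be very far apart. We construct a class of explicitly listed weighted set systems on which every subset of the $n$ elements can be covered optimally in polynomial time, while under the Exponential Time Hypothesis (ETH) partial cover with unit penalties has no $o(\sqrt{\log n})$-approximation. Under randomized ETH, for every $\varepsilon>0$ there is a class, defined by a promise, on which the {0,1} version has a $(1+\varepsilon)$-approximation and the partial version has no $o(\log n/\log\log n)$-approximation. This is within a factor $O(\log\log n)$ of the greedy bound for arbitrary set systems. The same lower bounds hold for the prize collecting version. In our classes the number $m$ of sets satisfies $\log\log m=\Theta(\log n)$. The classes are not closed under deleting or repricing sets.

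**Keywords:** partial cover, prize collecting cover, set cover, hardness of approximation, exponential time hypothesis

## 1 Introduction

**Covering specified elements.** A covering problem asks for a cheapest collection of sets that covers all elements. Its *{0,1} version* requires only a given subset of the elements to be covered. This version can be harder than the original, since deleting elements may destroy useful structure. It is the natural baseline for a problem with outliers, because it is what remains once the outliers are known.

**Partial cover problems.** In the *generalized partial* version each element has a penalty, and the penalties of the uncovered elements must fit in a budget. In the *prize collecting* version they are added to the cost.

Parekh [19] studied all three versions of edge dominating set. He observed that an approximation for the partial version gives one for the prize collecting version, and hence for the {0,1} version. He then gave an 8/3-approximation for the partial version, matching the ratio of Berger, Fukunaga, Nagamochi and Parekh [5] for the {0,1} version. In that problem, finding the outliers loses nothing in the guarantee. Parekh suggested that the approximabilities of a covering problem and its partial version should be related more generally. Chekuri, Quanrud and Zhang [7] likewise ask whether partial set cover can be approximated almost as well as set cover.

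Two general theorems support this expectation. Könemann, Parekh and Segev [15] turn a Lagrangian multiplier preserving $r$-approximation for the prize collecting version into a $(4r/3+\varepsilon)$-approximation for the partial version. Mestre [17] showed that 4/3 is optimal for a natural class of black-box methods. Inamdar and Varadarajan [12] assume that every subset of the elements can be covered within a factor $r$ of the natural linear relaxation, and obtain a $(2r+2)$-approximation for partial cover with unit penalties. This was improved to $(r+1)e/(e-1)$ in [7]. Both theorems need more than an ordinary approximation algorithm for the {0,1} version.

The known separations are small. Edge cover is in P, and its generalized partial version is NP-hard but admits an approximation scheme [19]. Partial vertex cover is NP-hard on bipartite graphs [6, 13], but [15] approximates it within $4/3+\varepsilon$. Large gaps are known when an element needs several objects together: the partial version of Steiner forest is as hard as densest $k$-subgraph [10]. For explicit set systems, we know of no earlier separation by more than a constant factor.

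**Our results.** We show that even an exact algorithm for the {0,1} version does not imply a constant factor approximation for the partial version. For each fixed $\varepsilon>0$ we construct three classes of weighted set systems with the following behavior, where $n$ is the number of elements (Theorems 8 and 10).

| Class | Ratio achieved for the {0,1} version | Lower bound for the partial and prize collecting versions | Hypothesis |
|---|---|---|---|
| $\mathcal C_a$ | $1$ | $\Omega(\sqrt{\log n})$ | ETH |
| $\mathcal C_b$ | $1+\varepsilon$ | $\Omega(\log n/\log\log n)$ | randomized ETH |
| $\mathcal C_c$ | $(\ln n)^{\varepsilon}$ | $\Omega(\log n)$ | randomized ETH |

The lower bounds use uniform penalties. In that setting the greedy algorithm is a $(1+\ln n)$-approximation for partial cover on every set system [20]. So the last lower bound is optimal up to a constant factor, and the second up to a factor $O(\log\log n)$. The first shows that the theorem of Inamdar and Varadarajan fails, under ETH, if its guarantee relative to the linear relaxation is replaced by one relative to the true optimum.

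Three restrictions should be kept in mind.

- Any subset of the elements may be specified, but the sets and their costs stay fixed. The classes are not closed under deleting sets, which is part of the definition of "deletion-closed" in [7].
- The number $m$ of sets satisfies $\log\log m=\Theta(\log n)$. In terms of the input length the gaps are therefore at most doubly logarithmic.
- Membership in $\mathcal C_a$ can be tested in polynomial time, but $\mathcal C_b$ and $\mathcal C_c$ are defined by a promise.

We borrow several tools. Covering the two halves of a partition by consistent labels goes back to Lund and Yannakakis [16] and Feige [8]. Games on complete bipartite graphs with subexponential alphabets were studied in [1]. Our game adapts the protocol of Aaronson and Wigderson [2], used for hardness of approximation in [3, 14], and the row and column checks of Ligero [4]. Its analysis uses the subspace designs of Guruswami and Kopparty [9]. The new ingredient is a way to make a hard instance easy on every subset of its elements.

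## 2 Generalized partial cover

A *weighted set system* consists of a set $U$ of $n$ elements, an indexed family $\mathcal S$ of $m$ subsets of $U$, and costs $c\in\mathbb Q_+^{\mathcal S}$. The input lists the incidence matrix and the costs. It may also contain the object from which they were derived, as an edge dominating set instance contains its graph.

For $\mathcal F\subseteq\mathcal S$, let $M(\mathcal F)$ be the set of elements that $\mathcal F$ misses. Given $W\subseteq U$, the {0,1} version minimizes $c(\mathcal F)$ subject to $M(\mathcal F)\cap W=\emptyset$. We call its optimum $OPT(W)$. Given penalties $p\in\mathbb Q_+^U$ and a budget $\pi$, the generalized partial version minimizes $c(\mathcal F)$ subject to $p(M(\mathcal F))\le\pi$. Its optimum is therefore

$$\min\{OPT(W) : p(U\setminus W)\le\pi\}. \tag{1}$$

We must make every term of (1) easy and the minimum hard.

By the sparsification lemma [11], ETH implies that satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in deterministic time $2^{o(\ell)}$. Randomized ETH gives the same statement for bounded-error algorithms. A randomized approximation algorithm must meet its guarantee with probability at least 1/2.

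**An outline of our method.** We encode a system of equations by sets that correspond to labels in a bipartite graph. A solution of the equations gives a cheap family of labels that misses only a small, pseudorandom set of holes. If there is no solution, every cheap family misses far more. This makes the partial version hard.

We then add *patches*, which cover arbitrary sets of elements at a cost that grows very slowly with their size. For a typical $W$, the holes inside $W$ cost almost as much to patch as $W$ itself, so labels are of little use.

Labels can be useful if $W$ is atypical, for example if it avoids the holes. But then the labels can be read off from $W$, up to a short list at each vertex. The graph has so few vertices that we can try all choices from these lists.

**Label systems.** Throughout, $N$ is a sufficiently large integer and $q$ is the least prime above $N^{101}$. An *$N$-system* is a list of at most $N^{50}$ linear equations in $N^{50}$ variables over $\mathbb F_q$. A *solution* always means a solution in $\{0,1\}^{N^{50}}$.

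Consider a complete bipartite graph with left side $I$, right side $J$ and edge set $E$. A *label system* gives each vertex its own set of labels. Each label of $v$ *shows* a symbol from an alphabet $\Gamma$ on each edge at $v$.

For a set $F$ of labels, let $k_e(F)$ be the number of its labels at the two endpoints of $e$. A symbol is *matched* on $e$ by $F$ if a label of $F$ at each endpoint shows it on $e$. The following theorem is proved in the next section.

**Theorem 1.** *From an $N$-system one can compute, in time $2^{O(N^{49}\log N)}$, a label system with $|I|=N^{33}$, $|J|=N^8$, $|\Gamma|=q^{2N^{34}}$ and at least $q^{N^{49}}$ labels, with the following properties. Let $\eta=3N^{-7}$.*

1. *Two distinct labels of a vertex show the same symbol on at most an $\eta$ fraction of its edges.*
2. *Each solution $w$ determines one label at every vertex. On every edge $e$, the two labels so determined show the same symbol $\sigma_e^w$.*
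3. *Let $F$ contain at most $N/2$ labels of each vertex. Call $e$ spurious for $F$ if $F$ matches a symbol on $e$ that is not $\sigma_e^w$ for any solution $w$. Then at most $\eta\sum_e k_e(F)$ edges are spurious.*

**Patch costs.** Fix a rational $\varepsilon\in(0,1]$. For an integer $R\ge2$, put $\delta=4^{-R}$ and $Q=\delta^{-3}$. We treat three cases together. Each specifies a function $G$, an integer $B$ and a ratio $r$.

- (a) $G(x)=\log_Q(1+(Q-1)x)$, $B=Q^R$ and $r=1$.
- (b) $G(x)=x^{1/z}$, $B=R^z$ and $r=Q^{1/z}$, where $z=\lceil\ln Q/\ln(1+\varepsilon)\rceil$. Thus $r\le1+\varepsilon$.
- (c) As in (b), but with $z=\lceil\ln Q/(\varepsilon\ln R)\rceil$. Thus $r\le R^\varepsilon$.

Let $R$ be the largest integer for which $QB\le N$. Then $R\le\ln N$. In the three cases $\ln(QB)$ is $O(R^2)$, $O(R\log R)$ and $O(R)$, so respectively

$$R=\Omega(\sqrt{\log N}),\qquad R=\Omega(\log N/\log\log N),\qquad R=\Omega(\log N). \tag{2}$$

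Put $t=N^{43}$ and $T=QBt\le N^{44}$, and define

$$g(s)=\min\{R,\lceil G(s/t)\rceil\}.$$

In every case $G$ is increasing and concave, with $G(0)=0$, $G(1)=1$ and $G(B)\ge R$. Hence $g$ is nondecreasing and subadditive, $g(0)=0$, and

$$g(s)\le1\ \text{ for } s\le t,\qquad g(s)=R\ \text{ for } s\ge\delta^3T. \tag{3}$$

In case (a) we have $G(Q^kx)\le G(x)+k$ for integers $k\ge1$. In the other cases $G(Qx)=rG(x)$. Consequently

$$s\le Q^ks'\implies g(s)\le g(s')+k\qquad\text{in case (a)}, \tag{4}$$

$$s\le Qs'\implies g(s)\le r\,g(s')+1\qquad\text{in cases (b), (c)}. \tag{5}$$

**Colorings.** Each symbol $\sigma$ receives a coloring $\chi_\sigma:[T]\to\{0,1,*\}$. The color $*$ marks its holes. Give $*$ the weight $\delta$, and give each of 0 and 1 the weight $(1-\delta)/2\ge1/4$.

A *pattern* $\alpha$ assigns colors to a set of symbols, called its *support*. Let $\mu(\alpha)$ be the product of the weights of these colors, and let

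$$Z(\alpha)=\{y\in[T]:\chi_\sigma(y)=\alpha(\sigma)\text{ for all }\sigma\text{ in the support}\}.$$

**Lemma 2.** *One can compute colorings, deterministically in time $2^{O(N^{35})}$, such that every pattern with support of size at most $2R$ satisfies*

$$\bigl|\,|Z(\alpha)|/T-\mu(\alpha)\bigr|\le N^{-4}. \tag{6}$$

*Proof.* Choose all values $\chi_\sigma(y)$ independently, with the weights as probabilities. By Hoeffding's inequality, a given pattern violates (6) with probability at most $2\exp(-2TN^{-8})\le2\exp(-2N^{35})$. There are at most $(3|\Gamma|+1)^{2R}=\exp(O(N^{34}\log^2N))$ patterns. So the expected number of violations is less than one.

After some values have been fixed, $|Z(\alpha)|$ is still a sum of $T$ independent indicator variables with known rational probabilities. Its distribution can be computed exactly. The method of conditional expectations therefore fixes the $T|\Gamma|$ values within the stated time. □

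**Constructing the set system.** The elements are $U=E\times[T]$. There are two kinds of sets.

- A label $a$ of a vertex $v$ gives a set of cost $2\deg(v)$, which we identify with $a$. For each edge $e$ at $v$, let $\sigma$ be the symbol that $a$ shows on $e$. The set contains the elements $(e,y)$ with $\chi_\sigma(y)=0$ if $v\in I$, and those with $\chi_\sigma(y)=1$ if $v\in J$.
- For each edge $e$ and nonempty $Y\subseteq[T]$ there is a *patch* $\{e\}\times Y$ of cost $g(|Y|)$.

The class $\mathcal C_a$ consists of the instances built in case (a) from all $N$-systems. The classes $\mathcal C_b$ and $\mathcal C_c$ consist of those built in cases (b) and (c) from $N$-systems with at most one solution. Each instance includes its $N$-system.

There are at most $N^{41}2^{N^{44}}$ patches, so

$$N^{84}\le n\le N^{85},\qquad q^{N^{49}}\le m\le2^{O(N^{49}\log N)}. \tag{7}$$

The construction is deterministic and takes time $m^{O(1)}$. In particular, membership in $\mathcal C_a$ can be tested by checking the input length and repeating the construction.

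We will use three observations.

First, a set $F$ of labels costs $2\sum_ek_e(F)$.

Second, suppose that a family contains more than $R/2$ labels of a vertex $v$. Replacing them by the patches $\{e\}\times[T]$ for the edges $e$ at $v$ lowers the cost and uncovers nothing. We may thus restrict attention to families with at most $R/2$ labels per vertex, which we call *reduced*.

Third, $F$ defines a pattern $\alpha_e(F)$ on the symbols that its labels show on $e$. A symbol gets color 1 if only left labels show it, color 0 if only right labels show it, and color $*$ if it is matched. Then

$$F\text{ misses every element of }\{e\}\times Z(\alpha_e(F)). \tag{8}$$

If $k=k_e(F)$ and $b$ symbols are matched on $e$, the support has size at most $k$, and

$$\mu(\alpha_e(F))\ge\max\{\delta^k,\ \delta^b4^{-k}\}. \tag{9}$$

We give every element penalty 1 and set $\pi=2\delta n$.

**Lemma 3.** *If the $N$-system has a solution, some family of cost $4|E|$ misses at most $\pi$ elements. If it has none, every family of cost at most $R|E|/4$ misses more than $2^R\pi$ elements.*

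*Proof.* The labels determined by a solution $w$ cost $4|E|$. On an edge $e$ they miss exactly the holes of $\sigma_e^w$. By (6) there are at most $(\delta+N^{-4})T\le2\delta T$ of these.

Now suppose there is no solution, and consider a reduced family of cost at most $R|E|/4$. Let $F$ be its set of labels, and let $c_e$ be the total cost of its patches on $e$. Its cost is $\sum_e(2k_e(F)+c_e)$. So at least half of the edges satisfy $2k_e(F)+c_e\le R/2$.

Every edge with a matched symbol is spurious. By Theorem 1 there are at most $\eta R|E|/8\le|E|/4$ such edges. Hence at least $|E|/4$ edges have no matched symbol and satisfy $k_e(F)\le R/4$ and $c_e<R$.

On each of these edges the labels miss at least $(\delta^{1/4}-N^{-4})T$ elements, by (6), (8) and (9). The patches cover fewer than $\delta^3T$ elements, by subadditivity and (3). At least $\delta^{1/4}T/2$ elements of the edge remain uncovered. In total the family misses at least $\delta^{1/4}n/8=2^{3R/2}\pi/16$ elements. This exceeds $2^R\pi$, since $R>8$ for large $N$. □

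**Reading labels from the specified elements.** We turn to the {0,1} version. Call a pattern *admissible* if its support has size at most $R$ and $\mu(\alpha)\ge1/N$. An admissible pattern is *deficient* for $Y\subseteq[T]$ if

$$|Y\cap Z(\alpha)|<\mu(\alpha)|Y|/2.$$

A large set $Y$ can be biased against only a few unrelated patterns.

**Lemma 4.** *Given $Y\subseteq[T]$ with $|Y|>t$, one can compute in time $2^{O(N^{35})}$ a set $\Lambda(Y)$ of at most $N^4$ symbols that meets the support of every pattern deficient for $Y$.*

*Proof.* Enumerate the patterns, and greedily select a maximal collection $\alpha_1,\dots,\alpha_h$ of deficient patterns with pairwise disjoint supports. Let $\Lambda(Y)$ be the union of these supports. The empty pattern is not deficient, so by maximality $\Lambda(Y)$ meets the support of every deficient pattern. It remains to bound $h$, which we may assume is positive.

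Use the inner product $\langle f,f'\rangle=\frac1T\sum_yf(y)f'(y)$. Put $f_i=\mathbf 1_{Z(\alpha_i)}-\mu(\alpha_i)$ and $\omega=|Y|/T\ge1/N$. Then

$$\langle\mathbf 1_Y,f_i\rangle\le-\frac{\omega}{2N},\qquad\langle f_i,f_i\rangle\le1,\qquad\langle f_i,f_j\rangle\le3N^{-4}\quad(i\ne j).$$

The last inequality follows from (6) for $\alpha_i$, $\alpha_j$ and their union, whose weight is $\mu(\alpha_i)\mu(\alpha_j)$. Applying the Cauchy–Schwarz inequality to $\mathbf 1_Y$ and $\sum_if_i$ gives

$$\frac{h^2\omega^2}{4N^2}\le\omega\,(h+3h^2N^{-4}).$$

Thus $1/h\ge1/(4N^3)-3/N^4\ge1/(8N^3)$, and $|\Lambda(Y)|\le8RN^3\le N^4$. □

For $|Y|\le t$ we put $\Lambda(Y)=\emptyset$. Given a list $\Lambda_e$ of symbols for each edge, call a label *suspicious* if it shows a symbol of $\Lambda_e$ on at least a $1/N$ fraction of the edges $e$ at its vertex. The next lemma is the usual Johnson bound for list recovery.

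**Lemma 5.** *If all lists have size at most $N^4$, then each vertex has at most $2N^6$ suspicious labels.*

*Proof.* Suppose $v$ has $h$ suspicious labels, and choose an edge $e$ at $v$ uniformly. Let $h_e$ of these labels show a symbol of $\Lambda_e$ on $e$. Then $\mathbb E[h_e]\ge h/N$.

Count the ordered pairs of suspicious labels of $v$, not necessarily distinct, that show the same symbol on $e$. There are at least $h_e^2/N^4$ of them. By the first part of Theorem 1, their expected number is at most $h+\eta h^2$. Hence $h^2N^{-6}\le h+3N^{-7}h^2$, which gives $h\le2N^6$. □

**Algorithm.** Fix $W\subseteq U$. For a set $F$ of labels, let $W_e(F)$ be the set of $y$ such that $(e,y)$ belongs to $W$ and is missed by $F$. Since $g$ is nondecreasing and subadditive, a cheapest way to complete $F$ with patches uses the single patch $\{e\}\times W_e(F)$ on each edge where this set is nonempty. The resulting cover costs

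$$\operatorname{val}(F)=2\sum_ek_e(F)+\sum_eg(|W_e(F)|).$$

Thus $OPT(W)=\min_F\operatorname{val}(F)$.

---

**Algorithm 1** $r$-Approximation algorithm for the {0,1} version

```
 1: Search(∅)
 2: return a recorded F0 minimizing val(F0), together with its patches

 3: procedure Search(F0)
 4:    record F0
 5:    if |F0| < R(|I| + |J|) then
 6:       set Λ_e = Λ(W_e(F0)) for every edge e
 7:       for every label a ∉ F0 that is suspicious for these lists do
 8:          Search(F0 ∪ {a})
 9:       end for
10:    end if
```

---

**Analysis.** The output always covers $W$. We bound the running time first and then the cost.

**Claim 6.** *Algorithm 1 runs in time $m^{O(1)}$.*

*Proof.* By Lemma 5, a call makes at most $2N^6(|I|+|J|)\le N^{40}$ further calls. The depth is at most $R(|I|+|J|)\le N^{34}$. There are therefore at most $2^{N^{35}}$ calls, and this is at most $m$ by (7). Each call applies Lemma 4 to every edge and scans all labels, which takes time $m^{O(1)}$. □

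**Claim 7.** *On each of the three classes, Algorithm 1 returns a cover of cost at most $r\cdot OPT(W)$.*

*Proof.* Let $F$ be a reduced set of labels minimizing $\operatorname{val}$. Let $F_0$ be an inclusionwise maximal recorded subset of $F$, and let $\Lambda_e=\Lambda(W_e(F_0))$. The test in line 5 succeeds for $F_0$. By maximality, no label of $F_1=F\setminus F_0$ is suspicious for these lists.

Write $k_e=k_e(F_1)\le R$ and $K=\sum_ek_e$. Call an edge $e$ *bad* if some label of $F_1$ shows a symbol of $\Lambda_e$ on it. In cases (b) and (c), also call it bad if it is spurious for $F_1$. There are at most $K/N$ edges of the first kind, and at most $\eta K$ of the second by Theorem 1. So at most $2K/N$ edges are bad.

Let $s_e=|W_e(F_0)|$ and $s'_e=|W_e(F)|$. We show that every edge that is not bad satisfies

$$g(s_e)\le r\,g(s'_e)+k_e. \tag{10}$$

If $k_e=0$ then $s_e=s'_e$. If $k_e\ge1$ and $s_e\le t$, then (10) follows from (3). So assume $k_e\ge1$ and $s_e>t$, and put $\alpha=\alpha_e(F_1)$.

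In case (a), (9) gives $\mu(\alpha)\ge\delta^{k_e}\ge Q^{-R}\ge1/N$. In cases (b) and (c), the system has at most one solution and $e$ is not spurious, so at most one symbol is matched on $e$. Then (9) gives $\mu(\alpha)\ge\delta4^{-R}=\delta^2\ge1/N$. In all cases $\alpha$ is admissible.

The support of $\alpha$ avoids $\Lambda_e$, so $\alpha$ is not deficient for $W_e(F_0)$. By (8),

$$s'_e\ge|W_e(F_0)\cap Z(\alpha)|\ge\mu(\alpha)s_e/2.$$

In case (a) this yields $s_e\le2\delta^{-k_e}s'_e\le Q^{k_e}s'_e$, and (4) gives (10). In the other cases it yields $s_e\le2\delta^{-2}s'_e\le Qs'_e$, and (5) gives (10).

The bad edges contribute at most $2RK/N\le K$ to $\sum_eg(s_e)$. Therefore

$$\begin{aligned}
\operatorname{val}(F_0)&\le2\sum_ek_e(F_0)+K+\sum_e\bigl(r\,g(s'_e)+k_e\bigr)&&[\text{ by (10) }]\\
&=2\sum_ek_e(F)+r\sum_eg(s'_e)&&[\text{ as }k_e(F)=k_e(F_0)+k_e\ ]\\
&\le r\cdot\operatorname{val}(F).
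\end{aligned}$$

□

**Theorem 8.** *Fix a rational $\varepsilon\in(0,1]$. On $\mathcal C_a$, $\mathcal C_b$ and $\mathcal C_c$, the {0,1} version has deterministic polynomial time algorithms with ratios $1$, $1+\varepsilon$ and $(\ln n)^\varepsilon$, respectively.*

*There is a constant $\theta=\theta(\varepsilon)>0$ for which the following holds. For the three classes let $\rho$ be, respectively,*

$$\theta\sqrt{\ln n},\qquad\theta\frac{\ln n}{\ln\ln n},\qquad\theta\ln n.$$

*Under ETH, partial cover with unit penalties has no deterministic polynomial time $\rho$-approximation on $\mathcal C_a$. Under randomized ETH, it has no randomized polynomial time $\rho$-approximation on any of the three classes. Both statements hold even if the algorithm may exceed the budget by a factor $2^\rho$.*

*Proof.* The algorithms are given by Claims 6 and 7, using $R\le\ln n$ in case (c). By (2) and (7) we can choose $\theta$ so that $\rho<R/24$. Suppose that a $\rho$-approximation for partial cover exists.

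Take a 3-CNF formula with $\ell$ clauses, and write a negated variable as $1-w_i$. Replace a clause with literals $\lambda_1,\lambda_2,\lambda_3$ by the equation

$$\lambda_1+\lambda_2+\lambda_3=1+y+y',$$

where $y$ and $y'$ are new variables. This uses at most $5\ell$ variables. Let $N$ be least with $N^{50}\ge5\ell$, and pad with unused variables. The resulting $N$-system has a solution exactly when the formula is satisfiable.

In case (a), build the instance and run the supposed algorithm. Accept if its output costs at most $R|E|/4$ and misses at most $2^R\pi$ elements. By Lemma 3 we never accept an unsatisfiable formula. We accept a satisfiable one whenever the algorithm meets its guarantee, since $4\rho|E|<R|E|/4$. The total time is $2^{O(N^{49}\log N)}=2^{o(\ell)}$, contrary to the hypothesis.

In cases (b) and (c) we first isolate a solution. Give the variables independent uniform weights from $\{1,\dots,2N^{50}\}$. By the isolation lemma [18], if there is a solution, then with probability at least 1/2 the solution of minimum weight is unique. For each integer $\beta$ with $0\le\beta\le2N^{100}$, form an $N$-system by adding the equation that the weight equals $\beta$. Since $q>2N^{100}$, this equation has the same 0/1 solutions over $\mathbb F_q$ as over the integers.

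Apply the preceding test to each of these systems, and accept if any test accepts. Stop the algorithm if it exceeds its polynomial time bound, as it might on an instance outside the class. An unsatisfiable formula is never accepted. For a satisfiable formula, with probability at least 1/2 one of the systems has exactly one solution, and its instance belongs to the class. So we accept with probability at least 1/4. The time is again $2^{o(\ell)}$, and repetition reduces the error. □

It remains to prove Theorem 1.

## 3 Label systems

We encode a solution by a polynomial with vector coefficients. A right vertex holds one value of the polynomial, and a left vertex holds its image under a linear map. The maps must be injective on almost all occasions, in the following sense.

Let $D=2N^{50}$ and $\tau=N^{34}$. Let $I$ and $J$ be disjoint copies of $[N^{33}]$ and $[N^8]$. We regard the members of $J$ as elements of $\mathbb F_q$. Fix a generator $\gamma$ of $\mathbb F_q^*$. Identify $v\in\mathbb F_q^D$ with a polynomial of degree less than $D$, and for $i\in I$ define a linear map $A_i:\mathbb F_q^D\to\mathbb F_q^\tau$ by

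$$A_iv=\bigl(v(\gamma^{i\tau}),\,v(\gamma^{i\tau+1}),\dots,v(\gamma^{i\tau+\tau-1})\bigr).$$

The next lemma is a special case of a result of Guruswami and Kopparty [9]. We include their argument.

**Lemma 9.** *If $V\subseteq\mathbb F_q^D$ is a subspace of dimension at most $N^9$, then $A_i$ is injective on $V$ for all but at most $N^{26}$ indices $i$.*

*Proof.* We may assume $k=\dim V\ge1$. Choose a basis $v_1,\dots,v_k$ with distinct degrees $d_1,\dots,d_k$, and let

$$\Delta(X)=\det\bigl(v_a(\gamma^bX)\bigr)_{1\le a\le k,\ 0\le b<k}.$$

The coefficient of $X^{d_1+\dots+d_k}$ is a nonzero multiple of the Vandermonde determinant of $\gamma^{d_1},\dots,\gamma^{d_k}$. These elements are distinct because $D<q-1$. So $\Delta$ is a nonzero polynomial of degree less than $kD$.

If $A_i$ annihilates a nonzero vector of $V$, then $\Delta(\gamma^{i\tau+l})=0$ for $0\le l\le\tau-k$. All these exponents are less than $q-1$, so different pairs $(i,l)$ give different roots. The number of such indices $i$ is at most $kD/(\tau-k+1)\le4N^{25}\le N^{26}$. □

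*Proof of Theorem 1.*

**Encoding the equations.** Split an assignment $w$ into $N$ blocks $w^{(1)},\dots,w^{(N)}\in\mathbb F_q^{N^{49}}$. We regard $\mathbb F_q^{N^{49}}$ as a subspace of $\mathbb F_q^D$ by appending zeros. Let $L_1,\dots,L_N$ be the Lagrange basis polynomials for the points $1,\dots,N$.

Define a vector $\Phi(X,u)$ of $D$ polynomials in $X$ and $u=(u_1,\dots,u_{N^{49}})$. For each $x\in[N]$ and $y\in[N^{49}]$ it has the coordinate

$$L_x(X)\,u_y(u_y-1).$$

For each equation $\sum_x\langle b^{(x)},w^{(x)}\rangle=\beta$ of the system it has the coordinate

$$\sum_{x=1}^NL_x(X)\langle b^{(x)},u\rangle-\beta/N.$$

Any remaining coordinates are zero. Then

$$w\text{ is a solution}\iff\sum_{x=1}^N\Phi(x,w^{(x)})=0. \tag{11}$$

If $P(X)$ has coefficients in $\mathbb F_q^{N^{49}}$ and degree less than $N$, then $\Phi(X,P(X))$ has degree less than $3N$.

**The labels.** Let $\Gamma=\mathbb F_q^\tau\times\mathbb F_q^\tau$.

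- A label of $j\in J$ is a vector $u\in\mathbb F_q^{N^{49}}$. On the edge $ij$ it shows $(A_iu,\,A_i\Phi(j,u))$.
- A label of $i\in I$ is a pair $(h,h')$ of polynomials with coefficients in $\mathbb F_q^\tau$, such that $\deg h<N$, $\deg h'<3N$ and $\sum_{x=1}^Nh'(x)=0$. On the edge $ij$ it shows $(h(j),h'(j))$.

A right vertex has $q^{N^{49}}$ labels and a left vertex has at most $q^{4N^{35}}$. This gives the bounds on size and time.

Two distinct labels of a left vertex agree on fewer than $3N=\eta|J|$ edges. Two distinct labels of a right vertex agree on at most $N^{26}\le\eta|I|$ edges, by Lemma 9 for the span of their difference. This proves the first property.

Given a solution $w$, let $P$ be the polynomial of degree less than $N$ with $P(x)=w^{(x)}$ for $x\in[N]$. Give $j$ the label $P(j)$, and give $i$ the label

$$\bigl(A_iP(X),\ A_i\Phi(X,P(X))\bigr).$$

This is a valid label by (11), and the symbols agree on every edge. This proves the second property. We call these labels *honest*.

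**Spurious edges.** Let $F$ have at most $N/2$ labels per vertex, with $n_I$ left labels and $n_J$ right labels in total. Let $V$ be the span of the vectors $u$ and $\Phi(j,u)$, over all right vertices $j$ and all their labels $u$ in $F$. Then $\dim V\le2n_J\le N^9$.

By Lemma 9, at most $N^{26}\le\eta|I|$ left vertices have a map that is not injective on $V$. A spurious edge has a label of $F$ at its right endpoint. So these left vertices meet at most $\eta|I|n_J$ spurious edges.

Now let $A_i$ be injective on $V$, and let $(h,h')\in F$ be a label of $i$ whose symbol is matched on at least $3N$ edges. We claim that it is honest. Choose a set $J'$ of $3N$ right vertices and labels $u_j\in F$, for $j\in J'$, such that

$$A_iu_j=h(j),\qquad A_i\Phi(j,u_j)=h'(j).$$

Let $P$ and $P'$ be the polynomials of degree less than $3N$ with $P(j)=u_j$ and $P'(j)=\Phi(j,u_j)$ for $j\in J'$. By interpolation their coefficients lie in $V$, and those of $P$ also lie in $\mathbb F_q^{N^{49}}$.

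The polynomials $A_iP$ and $h$ agree on $J'$, so they are equal. Likewise $A_iP'=h'$. Injectivity on $V$ now transfers the conditions on $h$ and $h'$ to $P$ and $P'$:

$$\deg P<N,\qquad\sum_{x=1}^NP'(x)=0.$$

It follows that $\Phi(X,P(X))$ has degree less than $3N$. It agrees with $P'$ on $J'$, so it equals $P'$. By (11), $w=(P(1),\dots,P(N))$ is a solution, and $(h,h')$ is its honest label at $i$. This proves the claim.

On a spurious edge at such a vertex $i$, some left label that is not honest has its symbol matched. By the claim, each such label accounts for fewer than $3N=\eta|J|$ edges. Altogether, the number of spurious edges is at most

$$\eta|I|n_J+\eta|J|n_I=\eta\sum_ek_e(F).$$

This proves the third property. □

## 4 Prize collecting cover

The prize collecting version minimizes $c(\mathcal F)+p(M(\mathcal F))$. It has no budget constraint, and with a uniform penalty it is the Lagrangian relaxation of partial cover. The separation already occurs here.

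**Theorem 10.** *Let $\rho$ be as in Theorem 8, and consider prize collecting cover in which all elements have the same penalty. Under ETH it has no deterministic polynomial time $\rho$-approximation on $\mathcal C_a$. Under randomized ETH it has no randomized polynomial time $\rho$-approximation on any of $\mathcal C_a$, $\mathcal C_b$ and $\mathcal C_c$.*

*Proof.* Give every element the penalty $1/(\delta T)$. Then missing $\pi=2\delta T|E|$ elements costs $2|E|$.

If the $N$-system has a solution, Lemma 3 gives a family with objective value at most $6|E|$. If it has none, every family either costs more than $R|E|/4$ or pays more than $2^{R+1}|E|$ in penalties. Its objective value then exceeds $R|E|/4$.

Since $\rho<R/24$, a $\rho$-approximation distinguishes these cases. The reduction in the proof of Theorem 8 applies, now accepting when the objective value is at most $R|E|/4$. □

## 5 Conclusion

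For edge dominating set, the guarantee for the {0,1} version extends to the prize collecting and partial versions [19]. Under ETH no such extension holds for all weighted set systems, even with an arbitrary constant loss. Choosing which elements to leave out can be hard although every possible choice is easy to complete optimally.

The main question left open is whether an unbounded separation exists for a class that is also closed under deleting and repricing sets. Our construction does not give one, because Algorithm 1 relies on the patches. We also do not know whether the separation holds with unit costs, or under the assumption P ≠ NP alone. Finally, when the {0,1} version is exactly solvable, the worst case for partial cover with unit penalties lies between our $\Omega(\sqrt{\log n})$ and the greedy bound $O(\log n)$.
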